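\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\Sd{{\mathbb S}^d}
\def\EE{{\mathbb E}}
\def\PP{{\mathcal P}}
\def\HH{{\mathcal H}}
\def\LL{{\mathcal L}}
\def\x{{\bf x}}
\def\w{{\bf w}}
\def\e{\epsilon}
\def\tr{\mathop{\rm tr}\nolimits}
\def\Hess{\mathop{\rm Hess}\nolimits}
\def\diam{\mathop{\rm diam}\nolimits}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}
\title{Equal weight quadrature on manifolds\\ within a logarithm of the parameter count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

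\begin{abstract}
Let $\XX$ be a compact, connected Riemannian manifold of dimension $d$ without boundary, and let $V$ be spanned by $n$ nonconstant eigenfunctions of the Laplacian. A design for $V$ is a finite set on which every element of $V$ has average zero. A count of parameters suggests that about $n/d$ points should suffice. We prove that designs exist as soon as the number of points exceeds the Nikolskii constant for gradients in $V$, multiplied by a logarithm and an absolute constant. On every irreducible compact symmetric space, this gives designs of every size $N\ge c\,(n/d)\log (2n)$ for the diffusion polynomials of any degree, with $c$ independent of the space, the dimension and the degree. The previous bound of this uniformity was of order $n^2$. The proof rests on a maximum principle on the set of exact quadrature formulas. By a second argument, we show that spherical $t$--designs on $\Sd$ exist for every $N\ge c\,d^3\log(2d)\,n$. For large $t$, the constant in the theorem of Bondarenko, Radchenko and Viazovska may therefore be taken to be $c\,d^3\log(2d)/d!$.
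\end{abstract}

\section{Introduction}
Expansions in the eigenfunctions of a Laplacian are a basic tool for approximating functions on a manifold. They become algorithms once the integrals in them are replaced by finite sums. The eignets of Mhaskar \cite{eignet} are a typical example. A \emph{diffusion polynomial}, that is, a finite sum of eigenfunctions, is written as an integral of a kernel $G(\circ,y)$, and the integral is discretized by a quadrature formula. Each node becomes a neuron, so that the size of the formula is the size of the network.

The quadrature theorem used in \cite{eignet} requires nodes whose mesh norm is a small multiple of the reciprocal of the degree. For degree $t$ on the sphere $\Sd$, this means at least $(ct)^d$ nodes. However, the polynomials being integrated form a space of dimension only about $2t^d/d!$ when $t$ is large. The gap is hidden in the constants when $d$ is fixed, but it grows faster than exponentially with $d$. This paper asks how many nodes are needed when the dimension is taken into account.

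Let $n$ be the number of nonconstant functions to be integrated. If arbitrary positive weights are allowed, then $n+1$ nodes suffice by the theorem of Richter and Tchakaloff \cite{richter}. We consider the harder case of equal weights, in which the nodes are said to form a \emph{design} \cite{dgs}. There are then $n$ nonlinear equations in the $dN$ coordinates of $N$ nodes, and one expects solutions when $N$ is about $n/d$. We call $n/d$ the \emph{parameter count}. On ${\mathbb S}^2$, this expectation is a conjecture of Hardin and Sloane \cite{hs}. Womersley \cite{wom} has given numerical evidence for it on low dimensional spheres.

Seymour and Zaslavsky \cite{sz} proved that designs exist when $N$ is large enough. Bondarenko, Radchenko and Viazovska \cite{brv,brv2} proved that $t$--designs on $\Sd$ exist for all $N\ge C_dt^d$. Their theorem has been extended to algebraic manifolds \cite{emo}, to Riemannian manifolds \cite{gg}, and to prescribed unequal weights \cite{eeggp}. On ${\mathbb S}^2$, explicit constants were obtained recently in \cite{xuxu,s2}. The proofs for general $d$ start from a partition into cells of diameter at most $c/t$, and so they also lose a factor of about $d!$, up to exponential terms. In the opposite regime, where $t$ is fixed and $d\to\infty$, small designs were constructed by Dillon \cite{dillon}, with constants depending on $t$. To our knowledge, the best bound in terms of $n$ that is uniform in the dimension and the degree is that of Kane \cite{kane}: on a connected homogeneous space, every $N>n(n-1)$ is possible.

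Our main result replaces $n^2$ by $c\,(n/d)\log(2n)$ on all irreducible compact symmetric spaces, with an absolute constant $c$. The parameter count is thus attained up to one logarithm, in all dimensions and degrees at once. This is a special case of a theorem for arbitrary compact manifolds and arbitrary prescribed weights. Our second result removes the dependence of the logarithm on the degree in the case of the sphere. It shows that, for all $d$ and $t$, equal weights cost at most a polynomial factor in $d$ over the bound of Richter and Tchakaloff.

The proof of the main result uses no partition and no fixed point theorem. We deform the weights of a quadrature formula continuously into the desired ones. The nodes can follow as long as the equations are nondegenerate, and we keep them nondegenerate by minimizing a potential over all solutions. The minimization introduces a Lagrange multiplier $P$, a diffusion polynomial for which we have no useful bound. We eliminate it by testing the second order condition with a random tangent vector under which every node moves isotropically. The multiplier then contributes $\sum_iw_i\Delta P(x_i)$. This is zero, because $\Delta P$ is again a diffusion polynomial and the formula is exact.

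Several ingredients come from elsewhere. Covariances with a prescribed diagonal on a given subspace were studied in \cite{scpw}, and related covariances drive the random walks of discrepancy theory \cite{bdg}. The trace exponential in our potential is the usual one from matrix concentration \cite{tropp}. The proof of the second result combines the fixed point argument of \cite{brv} with Talagrand's method for discretizing $L^1$ norms \cite{tal} and the Lov\'asz local lemma.

We do not remove the logarithm from the main result, and we do not prove the conjecture of Hardin and Sloane. When $d$ or $t$ is held fixed, we claim no improvement in the order of growth in the other variable.

Section~\ref{setupsect} fixes the notation, and Section~\ref{mainsect} states the results. In Section~\ref{abstractsect}, we restate the problem in the form used in the proofs. Section~\ref{techsect} contains the lemmas, and the proofs are completed in Section~\ref{proofsect}. A reader interested only in Theorem~\ref{maintheo} may omit Section~\ref{spheretechsect}.

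\section{The set up}\label{setupsect}
The letters $c,c_1,\dots$ denote positive \emph{absolute} constants, which may change from one occurrence to the next. They never depend on the manifold or on its dimension. Logarithms are natural.

\subsection{The manifold}\label{manifoldsect}
Let $\XX$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. We write $\rho$ for the geodesic distance and $B(x,s)$ for the closed balls. Let $\mu$ be a probability measure with a smooth positive density $\exp(U)$ with respect to the Riemannian measure, and let
$$
\Delta f=\tr\Hess f+\nabla U\cdot\nabla f .
$$
If $U$ is constant, this is the Laplace--Beltrami operator. Let $\{\phi_k\}$ be a real orthonormal basis of $L^2(\mu)$ with $\Delta\phi_k=-\ell_k^2\phi_k$, $\phi_0\equiv1$, and $0=\ell_0<\ell_1\le\ell_2\le\cdots$. The heat kernel $K_r(x,y)=\sum_k\exp(-\ell_k^2r)\phi_k(x)\phi_k(y)$ is positive, and tends uniformly to $1$ as $r\to\infty$. We fix $T>0$ such that
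\begin{equation}\label{mixing}
|K_T(x,y)-1|\le 1/8,\qquad x,y\in\XX .
\end{equation}

Let $V$ be the span of any $n\ge1$ of the functions $\phi_1,\phi_2,\dots$. With $\|\circ\|_p$ denoting the norm of $L^p(\mu)$, we put
\begin{equation}\label{kappadef}
\kappa:=\max_{0\ne P\in V}\frac{\|\nabla P\|_\infty^2}{\|\nabla P\|_2^2},\qquad
\Lambda:=\max_{0\ne P\in V}\frac{\|\Delta(|\nabla P|^2)\|_\infty}{\|\nabla P\|_2^2}.
\end{equation}
Clearly, $\kappa\ge1$ and $\Lambda>0$. The principal example is
$$
V_L:=\mathop{\rm span}\{\phi_k: 0<\ell_k\le L\},\qquad L\ge\ell_1,
$$
the space of diffusion polynomials of degree at most $L$ with mean zero.

We say that $\XX$ is \emph{isotropy irreducible} if its isometry group is transitive and the stabilizer of a point acts irreducibly on the tangent space. In this case, $\mu$ will always be the normalized Riemannian measure. All irreducible compact symmetric spaces have this property; for example, spheres, projective spaces, complex Grassmannians and compact simple Lie groups. The two propositions of this section are proved at the end of Section~\ref{proofsect}.

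\begin{prop}\label{homprop}
If $\XX$ is isotropy irreducible and $V=V_L$, then $\kappa=n/d$, and $T$ can be chosen so that $\Lambda T\le 80n^5$.
\end{prop}

\subsection{Nodes and weights}
A \emph{weight vector} is a vector $\w=(w_1,\dots,w_N)$ of nonnegative numbers with sum $1$.

\begin{definition}
A point $\x=(x_1,\dots,x_N)\in\XX^N$ and a weight vector $\w$ form a quadrature formula for $V$ if
\begin{equation}\label{quadrature}
\sum_{i=1}^Nw_iP(x_i)=\int_\XX P\,d\mu=0,\qquad P\in V.
\end{equation}
If the nodes $x_i$ are distinct and every $w_i$ equals $1/N$, the nodes form a design for $V$.
\end{definition}

We use the theorem of Richter and Tchakaloff \cite{richter} in the following form. Given finitely many continuous functions on $\XX$, there are finitely many nodes and a weight vector that integrate all of them exactly.

\subsection{The sphere}\label{spheresect}
Let $\PP_m$ be the space of restrictions to $\Sd\subset\RR^{d+1}$ of polynomials of degree at most $m$. The elements of $\PP_t$ with mean zero form one of the spaces $V_L$, and a design for this space is a \emph{spherical $t$--design}. We have
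\begin{equation}\label{dimbds}
\frac{2m^d}{d!}\le D_m:=\dim\PP_m=\binom{m+d}{d}+\binom{m+d-1}{d}\le\frac{2(m+d)^d}{d!}.
\end{equation}
By rotation invariance, the reproducing kernel $Z_m$ of $\PP_m$ satisfies
\begin{equation}\label{kernelbds}
|Z_m(x,y)|\le D_m,\qquad \int Z_m(x,y)^2d\mu(y)=D_m.
\end{equation}
The measure of a cap of radius $s\le\pi$ is $\int_0^s\sin^{d-1}u\,du/\int_0^\pi\sin^{d-1}u\,du$, and the denominator is at least $2/d$. It follows that
\begin{equation}\label{caps}
s^{-d}\mu(B(x,s))\ \mbox{ is nonincreasing in $s$, and lies in $[\pi^{-d},1]$ for $0<s\le\pi$.}
\end{equation}
The following partition goes back to Feige and Schechtman \cite{fs}.

\begin{prop}\label{partprop}
Let $N\ge2$, and define $\vartheta$ by $\mu(B(x,\vartheta))=1/N$. There are points $z_1,\dots,z_N\in\Sd$ and a partition of $\Sd$ into measurable sets $\Omega_i\subset B(z_i,6\vartheta)$ with $\mu(\Omega_i)=1/N$.
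\end{prop}

\section{Main results}\label{mainsect}
Our first theorem holds for every manifold, measure and space $V$ as in Section~\ref{manifoldsect}.

\begin{theorem}\label{maintheo}
Let $\w=(w_1,\dots,w_N)$ be a weight vector such that
\begin{equation}\label{maincond}
\max_iw_i\le W:=\frac{1}{512\,\kappa\log\big(200\,n(1+\Lambda T)\big)}.
\end{equation}
Then there are distinct points $x_1,\dots,x_N\in\XX$ that satisfy \eqref{quadrature} and
\begin{equation}\label{gradmz}
\frac12\|\nabla P\|_2^2\le\sum_{i=1}^Nw_i|\nabla P(x_i)|^2\le\frac32\|\nabla P\|_2^2,\qquad P\in V.
\end{equation}
In particular, a design for $V$ with $N$ points exists for every $N\ge1/W$.
\end{theorem}

The estimate \eqref{gradmz} is a Marcinkiewicz--Zygmund inequality for gradients. It implies that the nearby solutions of \eqref{quadrature} form a manifold of the expected dimension $dN-n$. Together with Proposition~\ref{homprop}, the theorem gives the following at once.

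\begin{cor}\label{homcor}
There is an absolute constant $c$ with the following property. If $\XX$ is isotropy irreducible, $L\ge\ell_1$ and $n=\dim V_L$, then a design for $V_L$ with $N$ points exists for every
$$
N\ge c\,\frac nd\,\log(2n).
$$
\end{cor}

On $\Sd$, the quotient $\log(2n)/d$ is small when $t/d$ is small. Hence, for $t\le c_1d$, these designs have fewer nodes than the theorem of Richter and Tchakaloff provides with arbitrary positive weights.

The factor $\kappa$ in Theorem~\ref{maintheo} cannot be replaced in general by a quantity of smaller order. Indeed, a spherical $t$--design has at least $D_{\lfloor t/2\rfloor}$ points \cite{dgs}. This is comparable to $\kappa$ when $t=2$ and $d\to\infty$, and also when $d$ is fixed and $t\to\infty$.

When $t$ is very large compared with $d$, the logarithm can be replaced by a power of $d$.

\begin{theorem}\label{spheretheo}
There is an absolute constant $c$ such that, for all integers $d,t\ge1$, a spherical $t$--design on $\Sd$ with $N$ points exists for every
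$$
N\ge c\,D_t\,\min\left\{\frac{\log (2D_t)}{d},\ d^3\log(2d)\right\}.
$$
\end{theorem}

Combining this theorem with \eqref{dimbds} and the lower bound just quoted, we obtain the order of the smallest designs in both variables.

\begin{cor}\label{sizecor}
Let $N(d,t)$ be the least size of a spherical $t$--design on $\Sd$. Then
$$
\frac{2\lfloor t/2\rfloor^d}{d!}\le N(d,t)\le c\,d^3\log(2d)\,\frac{(t+d)^d}{d!}.
$$
In particular, $(c_1t/d)^d\le N(d,t)\le(c_2t/d)^d$ whenever $t\ge d\ge2$.
\end{cor}

Finally, we return to eignets. The direct theorem \cite[Theorem~6.1]{eignet} applies to any regular quadrature measure of sufficiently high order, and positive quadrature measures are regular \cite{fm}. Under the assumptions of those papers, our designs may therefore serve as centers. The approximating eignet is then the plain average $N^{-1}\sum_i({\mathcal D}_GP)(x_i)G(\circ,x_i)$, where ${\mathcal D}_G$ inverts the integral operator with kernel $G$. Our results control the number of its neurons. We make no assertion on how the constant in the error estimate of \cite{eignet} depends on $d$.

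\section{An abstraction}\label{abstractsect}
We equip $V$ with the inner product $\ip PQ=\int\nabla P\cdot\nabla Q\,d\mu$. For symmetric operators, $\|\circ\|$ is the operator norm, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. For $x\in\XX$, define $\zeta(x)\in V$, a linear map $a(x):T_x\XX\to V$, and an operator $A(x)$ on $V$ by
$$
\ip{\zeta(x)}P=P(x),\qquad \ip{a(x)u}P=u\cdot\nabla P(x),\qquad A(x)=a(x)a(x)^* .
$$
Since $\ip{A(x)P}P=|\nabla P(x)|^2$, we have
\begin{equation}\label{abds}
\int_\XX A\,d\mu=I,\qquad 0\preceq A(x)\preceq\kappa I,\qquad \|\Delta A(x)\|\le\Lambda .
\end{equation}
For a weight vector $\w$ and nodes $\x$, put
$$
F(\w,\x)=\sum_iw_i\zeta(x_i),\qquad S(\w,\x)=\sum_iw_iA(x_i).
$$
Then \eqref{quadrature} says that $F(\w,\x)=0$, and \eqref{gradmz} says that $\|S(\w,\x)-I\|\le1/2$. The differential of $F$ with respect to $\x$ is
\begin{equation}\label{differential}
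(u_i)\mapsto\sum_iw_ia(x_i)u_i .
\end{equation}
Taking $u_i=a(x_i)^*P$, we see that it is surjective whenever $S(\w,\x)$ is invertible.

The proof of Theorem~\ref{spheretheo} requires four sampling estimates on $\Sd$, which we treat together. Fix $t$ and $N\ge D_t$, and take the partition in Proposition~\ref{partprop}. By \eqref{caps} and \eqref{dimbds},
\begin{equation}\label{thetabd}
\vartheta\le\pi N^{-1/d}\le\pi d/t .
\end{equation}
Let $\omega_i=(x_i,v_i)$, $1\le i\le N$, be independent, where $x_i$ is uniformly distributed in $\Omega_i$ and $v_i$ is a uniformly distributed unit tangent vector at $x_i$. For a finite dimensional Euclidean space $\HH$, let $\PP_m(\HH)$ be the space of $\HH$--valued functions with components in $\PP_m$, and let $\|f\|_1=\int|f|\,d\mu$.

\begin{definition}\label{probedef}
A family of probes with values in $\HH$ and density $b\ge1$ consists of probability measures $\lambda_1,\dots,\lambda_N$ on $\Sd\times\{h\in\HH:|h|\le1\}$ with the following properties. Each $\lambda_i$ is a measurable function of $\omega_i$ alone. Its marginal on $\Sd$ is supported in $B(z_i,20d/t)$. The sum of the expectations of these marginals is at most $bN\mu$.
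\end{definition}

For such a family, and for $\psi(s)=s$ or $\psi(s)=|s|$, we write
$$
\xi_i^\psi(f)=\int\psi\big(f(y)\cdot h\big)\,d\lambda_i(y,h).
$$

\section{Technical preparation}\label{techsect}
Section~\ref{maxsect} establishes the maximum principle behind Theorem~\ref{maintheo}. Section~\ref{spheretechsect} contains the estimates needed for Theorem~\ref{spheretheo}.

\subsection{A maximum principle}\label{maxsect}
In this subsection, $W$ is the number in \eqref{maincond}. We call a weight vector \emph{admissible} if all its entries are at most $W$. Zero weights and repeated nodes are allowed. The first lemma produces a random vector in the kernel of \eqref{differential} under which every node moves isotropically.

\begin{lemma}\label{tangentlemma}
Let $\w$ be admissible, and suppose that $S=S(\w,\x)\succeq I/2$. There is a centered Gaussian vector $(u_i)$, $u_i\in T_{x_i}\XX$, with the following properties.\\
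{\rm (a)} $\sum_iw_ia(x_i)u_i=0$.\\
{\rm (b)} The covariance of each $u_i$ is the identity on $T_{x_i}\XX$.\\
{\rm (c)} The covariance of the whole vector $(\sqrt{w_i}\,u_i)$ has norm at most $2W$.
\end{lemma}

\begin{Proof}
Put $R_{ij}=a(x_i)^*S^{-1}a(x_j)$. Then $R_{ji}=R_{ij}^*$, $\|R_{ii}\|\le2\kappa$, and
\begin{equation}\label{projid}
\sum_jw_jR_{ij}R_{jk}=R_{ik}.
\end{equation}
Let $g_j\in T_{x_j}\XX$ be independent centered Gaussian vectors, with covariances $C_j$ to be chosen, and set
\begin{equation}\label{udef}
u_i=g_i-\sum_jw_jR_{ij}g_j .
\end{equation}
Part (a) holds for all values of the $g_j$, by the definition of $S$. The covariance of $u_i$ is $C_i+({\mathcal E}C)_i$, where
$$
({\mathcal E}C)_i=-w_i(R_{ii}C_i+C_iR_{ii})+\sum_jw_j^2R_{ij}C_jR_{ji}.
$$
We regard ${\mathcal E}$ as a linear map on tuples of symmetric operators, normed by $\max_j\|C_j\|$. By \eqref{projid}, its norm is at most $3W\cdot2\kappa\le1/4$. The Neumann series therefore gives a solution of $C_i+({\mathcal E}C)_i=I$ with $\|C_i-I\|\le1/3$ for all $i$. These $C_i$ are positive definite, and (b) holds with this choice.

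By \eqref{projid}, the block matrix $\Pi=(\sqrt{w_iw_j}R_{ij})$ is an orthogonal projection. The vector $(\sqrt{w_i}\,u_i)$ is the image under $I-\Pi$ of $(\sqrt{w_j}\,g_j)$, whose covariance has norm at most $4W/3$. This proves (c).
\end{Proof}

Next, we define the potential. Put
$$
\e=\frac1{32\kappa},\qquad\theta=\frac1{2W},\qquad A_r(x)=\int_\XX K_r(x,y)A(y)\,d\mu(y),\qquad A_0=A .
$$
The function $A_r(x)$ is smooth on $[0,T]\times\XX$ and solves the heat equation. By \eqref{abds} and \eqref{mixing},
\begin{equation}\label{arbds}
0\preceq A_r\preceq\kappa I,\quad \int_\XX A_r\,d\mu=I,\quad \|A_r-A_{r'}\|\le\Lambda|r-r'|,\quad\|A_T-I\|\le\frac18 .
\end{equation}
We introduce the following operators on $V\oplus V$:
$$
Y_r=(A_r-I)\oplus(I-A_r),\qquad G_r=I+\e Y_r,\qquad M_r=I-G_r^{-1}.
$$
Since $\|\e Y_r\|\le1/32$, we have $G_r\succeq I/2$ and
\begin{equation}\label{mbds}
\e Y_r-2\e^2Y_r^2\preceq M_r\preceq\e Y_r .
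\end{equation}
Let $\partial_1,\dots,\partial_d$ be the derivatives along an orthonormal basis of $T_x\XX$. Then $\partial_\alpha M_r=G_r^{-1}(\partial_\alpha G_r)G_r^{-1}$. Differentiating again, and using the heat equation for $G_r$, we obtain
\begin{equation}\label{supersol}
\frac{\partial M_r}{\partial r}-\Delta M_r=2\sum_{\alpha}(\partial_\alpha M_r)G_r(\partial_\alpha M_r)\succeq\sum_\alpha(\partial_\alpha M_r)^2 .
\end{equation}
This inequality plays the role of the Cole--Hopf transformation for matrices. Finally, put
$$
H_r=\theta\sum_iw_iM_r(x_i),\qquad\Phi_r=\tr\exp(H_r),\qquad\Psi(\w,\x)=\frac1T\int_0^Te^{r/T}\Phi_r\,dr,
$$
and
$$
\Psi^*=6n\exp(\theta\e/8).
$$
A bound on $\Psi$ forces nondegeneracy.

\begin{lemma}\label{coercivelemma}
If $\w$ is a weight vector and $\Psi(\w,\x)\le2\Psi^*$, then $\|S(\w,\x)-I\|<1/2$.
\end{lemma}

\begin{Proof}
Let $r_0=\min(T,1/(16\Lambda))$. There is $r\in[0,r_0]$ with
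$$
\Phi_r\le2\Psi^*T/r_0\le200\,n(1+\Lambda T)\exp(\theta\e/8).
$$
By \eqref{maincond}, $\theta\e=8\log(200\,n(1+\Lambda T))$. Hence, $\Phi_r\le\exp(\theta\e/4)$, and so $H_r\preceq(\theta\e/4)I$. Write $S_r=\sum_iw_iA_r(x_i)$ and $s=\|S_r-I\|$. Since $(A_r-I)^2\preceq\kappa A_r+I$, the first inequality in \eqref{mbds} gives
$$
\pm(S_r-I)\preceq\tfrac14I+2\e(\kappa S_r+I).
$$
Thus, $s\le1/4+(2+s)/16$; that is, $s\le2/5$. By \eqref{arbds}, $\|S(\w,\x)-S_r\|\le1/16$, and $2/5+1/16<1/2$.
\end{Proof}

At a minimum, the bound on $\Psi$ improves by a factor of two.

\begin{lemma}\label{maxlemma}
Let $\w$ be admissible, and let $\x$ minimize $\Psi(\w,\circ)$ on the set where $F(\w,\circ)=0$. If $\Psi(\w,\x)\le2\Psi^*$, then $\Psi(\w,\x)\le\Psi^*$.
\end{lemma}

\begin{Proof}
By Lemma~\ref{coercivelemma}, the map \eqref{differential} is surjective and Lemma~\ref{tangentlemma} applies. Let ${\bf u}=(u_i)$ be the random vector in that lemma. For a smooth function $f$ of the nodes, define the number
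$$
\LL f=\EE\big[\Hess f(\x)({\bf u},{\bf u})\big]+\sum_i\nabla U(x_i)\cdot\nabla_if(\x).
$$
By Lemma~\ref{tangentlemma}(b),
\begin{equation}\label{linearstat}
\LL\Big(\sum_iw_i\varphi(x_i)\Big)=\sum_iw_i\Delta\varphi(x_i),\qquad\varphi\in C^\infty(\XX).
\end{equation}
Since the constraints are regular at $\x$, there is a multiplier $P\in V$ such that $\x$ is a critical point of $\Psi-\sum_iw_iP(x_i)$. Moreover, the Hessian of this function is nonnegative on the kernel of \eqref{differential}. This kernel contains ${\bf u}$, so that
\begin{equation}\label{secondorder}
\LL\Psi\ge\sum_iw_i\Delta P(x_i)=0 .
\end{equation}
The last equality holds because $\Delta P\in V$ and $F(\w,\x)=0$.

We now bound $\LL\Psi$ from above. If $H(s)$ is a smooth curve of symmetric operators, then
\begin{equation}\label{traceineq}
\frac{d^2}{ds^2}\tr e^{H}=\tr(e^HH'')+\int_0^1\tr\big(e^{\tau H}H'e^{(1-\tau)H}H'\big)d\tau\le\tr\big(e^H(H''+H'^2)\big).
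\end{equation}
To see the inequality, diagonalize $H$ and use $\int_0^1e^{\tau a+(1-\tau)b}d\tau\le(e^a+e^b)/2$. We apply \eqref{traceineq} to $H_r$ along the geodesic through $\x$ with velocity ${\bf u}$. Here
$$
H_r'=\theta\sum_{i,\alpha}(\sqrt{w_i}\,u_{i,\alpha})\,\sqrt{w_i}\,\partial_\alpha M_r(x_i).
$$
By Lemma~\ref{tangentlemma}(c), for every $v\in V\oplus V$,
$$
\EE|H_r'v|^2\le2W\theta^2\sum_{i,\alpha}w_i|\partial_\alpha M_r(x_i)v|^2 .
$$
Since $2W\theta=1$, this says that $\EE H_r'^2\preceq\theta\sum_{i,\alpha}w_i(\partial_\alpha M_r(x_i))^2$. Combining \eqref{traceineq}, \eqref{linearstat} and \eqref{supersol}, we get
$$
\LL\Phi_r\le\tr\Big(e^{H_r}\,\theta\sum_iw_i\Big\{\Delta M_r(x_i)+\sum_\alpha(\partial_\alpha M_r(x_i))^2\Big\}\Big)\le\frac{\partial\Phi_r}{\partial r}.
$$
Therefore, \eqref{secondorder} and an integration by parts yield
$$
0\le T\LL\Psi\le\int_0^Te^{r/T}\frac{\partial\Phi_r}{\partial r}\,dr=e\Phi_T-\Phi_0-\Psi(\w,\x).
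$$
By \eqref{arbds} and \eqref{mbds}, $H_T\preceq(\theta\e/8)I$. Hence, $\Psi(\w,\x)\le e\Phi_T\le2en\exp(\theta\e/8)\le\Psi^*$.
\end{Proof}

\subsection{Spherical polynomials}\label{spheretechsect}
In this subsection, $\XX=\Sd$, $d\ge3$, $t\ge10^4d^2$, and $N\ge D_t$. For an integer $k\ge1$, we use the Jackson kernel
$$
Q_k(x,y)=\beta_k\left(\frac{\sin(k\rho(x,y)/2)}{\sin(\rho(x,y)/2)}\right)^{2d},
$$
where $\beta_k$ is chosen so that $\int Q_k(x,y)\,d\mu(y)=1$. It is a nonnegative polynomial of degree at most $dk$ in $x\cdot y$. The quotient in parentheses has modulus at most $\pi/\rho$, and is at least $2k/\pi$ when $\rho\le1/k$. Consequently, for $s>0$,
\begin{equation}\label{tail}
\int_{\rho(x,y)>s}Q_k(x,y)\,d\mu(y)\le\frac{\int_s^\infty(\pi/u)^{2d}u^{d-1}du}{\int_0^{1/k}(2k/\pi)^{2d}(2u/\pi)^{d-1}du}\le\left(\frac{40}{ks}\right)^d .
\end{equation}

We regard the spherical gradient of $P\in\PP_t$ as an element of $\PP_{t+1}(\RR^{d+1})$. Taking the gradient of each component gives a matrix valued polynomial $\nabla\nabla P$ of degree at most $t+2$, which we measure in the Hilbert--Schmidt norm. Let $\sigma$ be the rotation invariant probability measure on the pairs $(x,v)$, where $v$ is a unit tangent vector at $x$. It is invariant under the flow along the great circles $\gamma(s)=x\cos s+v\sin s$. Since $\gamma''=-\gamma$ is orthogonal to $\nabla P(\gamma)$,
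\begin{equation}\label{secondder}
(P\circ\gamma)''=\nabla\nabla P(\gamma)\cdot(\gamma'\otimes\gamma').
\end{equation}
We write $J(P)=\int|v\cdot\nabla P(x)|\,d\sigma(x,v)$.

\begin{lemma}\label{bernlemma}
Let $P\in\PP_t$ have mean zero.\\
{\rm (a)} We have
$$
\|\nabla P\|_1\le\sqrt{3d}\,J(P),\quad\|\nabla\nabla P\|_1\le6dt\,J(P),\quad\int|(P\circ\gamma)''(0)|\,d\sigma\le tJ(P).
$$
{\rm (b)} There is a polynomial $P_0$ with mean zero and degree at most $t/100$ such that
$$
\|P-P_0\|_1\le16000\,(d/t)J(P),\qquad\|\nabla P_0\|_1\le\sqrt{3d}\,J(P).
$$
\end{lemma}

\begin{Proof}
Let $X$ be a linear map from $\RR^d$ to a Euclidean space, with Hilbert--Schmidt norm $|X|$, and let $v$ be a random unit vector. Then $\EE|Xv|^2=|X|^2/d$ and $\EE|Xv|^4\le3|X|^4/d^2$. H\"older's inequality gives $|X|\le\sqrt{3d}\,\EE|Xv|$, and this proves the first estimate in (a).

Bernstein's inequality in $L^1$ holds for vector valued trigonometric polynomials, by the interpolation formula of M.~Riesz. We apply it to $\nabla P\circ\gamma$ and integrate with respect to $\sigma$, to get
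$$
\|\nabla\nabla P\|_1\le\sqrt{3d}\int|(\nabla P\circ\gamma)'(0)|\,d\sigma\le\sqrt{3d}\,(t+1)\|\nabla P\|_1\le6dt\,J(P).
$$
The same inequality, applied to $(P\circ\gamma)'$, gives the third estimate.

For (b), let $k=\lfloor t/(100d)\rfloor\ge t/(200d)$ and $P_0(x)=\int Q_k(x,y)P(y)\,d\mu(y)$. Integrating \eqref{tail} in $s$ shows that $\int\rho(x,y)Q_k(x,y)\,d\mu(y)\le80/k$. The mean of $|P(x)-P(y)|$ over the pairs at distance $s$ is at most $sJ(P)$, so that $\|P-P_0\|_1\le80J(P)/k$. Finally, $|\nabla P|^2=\sum_{i<j}(X_{ij}P)^2$, where $X_{ij}$ generates the rotations in the $(i,j)$ coordinate plane. These fields commute with the convolution. By Minkowski's inequality, $\|\nabla P_0\|_1\le\|\nabla P\|_1$.
\end{Proof}

A direct estimate for random sampling of $L^1$ norms would cost a factor $\log D_t$. In the next lemma, localization replaces this factor by one that is independent of $t$. We put
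$$
k=\lfloor t/(1000d^2)\rfloor,\qquad q=dk .
$$

\begin{lemma}\label{samplinglemma}
There is an absolute constant $c^*$ with the following property. Let $0<\eta_0\le1$, and let four families of probes be given. Suppose that each has a density $b\le24^d$, and is assigned a degree $m\le t+2$ and an accuracy $\eta\in[\eta_0,1]$, such that
\begin{equation}\label{samplingcond}
N\ge c^*\eta^{-2}\,b\,D_{m+q}\,d\log(d/\eta_0).
\end{equation}
Then, with positive probability, all four families satisfy, for both choices of $\psi$,
\begin{equation}\label{samplingest}
\Big|\sum_{i=1}^N\big(\xi_i^\psi(f)-\EE\xi_i^\psi(f)\big)\Big|\le\eta N\|f\|_1,\qquad f\in\PP_m(\HH).
\end{equation}
\end{lemma}

\begin{Proof}
Put $R=10^4/(\eta_0k)$, so that $20d/t\le R\le cd^2/(\eta_0t)$. Let ${\mathcal Z}$ be a maximal $R$--separated subset of $\Sd$. For $z\in{\mathcal Z}$, let $I_z=\{i:\rho(z_i,z)\le3R\}$. The sets $\Omega_i$, $i\in I_z$, lie in $B(z,4R)$, and so $|I_z|\le N(4R)^d$ by \eqref{caps}. Also by \eqref{caps}, $I_z$ meets at most $13^d$ of the sets $I_{z'}$. For one family and one $\psi$, define
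$$
X_z=\sup\Big\{\Big|\sum_{i\in I_z}\big(\xi_i^\psi(f)-\EE\xi_i^\psi(f)\big)\Big|:\ f\in\PP_{m+q}(\HH),\ \|f\|_1\le1\Big\}.
$$

We first estimate a high moment of $X_z$. Let $p$ be the least even integer with $p\ge10d\log(d/\eta_0)$, and write $D=D_{m+q}$, $Z=Z_{m+q}$. Draw $(y_i,h_i)$ from $\lambda_i$, independently for different $i$, and let $\varepsilon_i$ be independent random signs. We use Jensen's inequality to replace $\lambda_i$ by this sample, then symmetrization, and then the contraction principle \cite[Lemma~6.3, Theorem~4.12]{lt}. This gives
$$
\EE X_z^p\le4^p\,\EE\sup_f\Big|\sum_{i\in I_z}\varepsilon_if(y_i)\cdot h_i\Big|^p\le4^p\,\EE\|\Xi\|_\infty^p,\qquad\Xi(y):=\sum_{i\in I_z}\varepsilon_iZ(y,y_i)h_i .
$$
The function $|\Xi|^p$ belongs to $\PP_{p(m+q)}$. Since $m+q\ge d$, \eqref{kernelbds} and \eqref{dimbds} show that
$$
\|\Xi\|_\infty^p\le D_{p(m+q)}\int|\Xi|^pd\mu\le(2p)^dD\int|\Xi|^pd\mu .
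$$
Rosenthal's inequality in a Hilbert space \cite{pinelis} states that independent centered vectors $\chi_i$ satisfy
$$
\EE\Big|\sum\chi_i\Big|^p\le c^p\Big\{p^{p/2}\Big(\sum\EE|\chi_i|^2\Big)^{p/2}+p^p\sum\EE|\chi_i|^p\Big\}.
$$
Let $\nu(y)=\sum_{i\in I_z}\EE Z(y,y_i)^2$. By \eqref{kernelbds} and Definition~\ref{probedef}, we have $\nu\le bND$, $\int\nu\,d\mu=|I_z|D$, and $\sum_{i\in I_z}\EE|Z(y,y_i)|^p\le D^{p-2}\nu(y)$. If $c^*$ is large, then \eqref{samplingcond} gives $pD\le bN$, and hence
$$
\EE\int|\Xi|^pd\mu\le2c^pp^2\,|I_z|D\,(pbND)^{p/2-1}.
$$
Since $|I_z|D/N\le(4R)^dD\le(cd^2/\eta_0)^d$, our choice of $p$ yields
$$
\EE X_z^p\le c^p\,p\,(2p)^d(cd^2/\eta_0)^d(pbND)^{p/2}\le c_1^p(pbND)^{p/2}.
$$
For large $c^*$, Markov's inequality now shows that $X_z>\eta N/2$ with probability at most $e^{-p}$.

Call $z$ bad if this happens for one of the four families and one of the two choices of $\psi$. This event has probability at most $8e^{-p}$, and depends only on the $\omega_i$ with $i\in I_z$. Since $e\cdot8e^{-p}\cdot13^d\le1$, the Lov\'asz local lemma \cite[Corollary~5.1.2]{as} shows that no $z$ is bad, with positive probability. We fix such an outcome.

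Let $f\in\PP_m(\HH)$ with $\|f\|_1=1$. For $y\in\Sd$, let $z(y)$ be a nearest point of ${\mathcal Z}$, and put $f_y=Q_k(y,\circ)f\in\PP_{m+q}(\HH)$. As $Q_k\ge0$ and $\psi$ is positively homogeneous,
$$
\xi_i^\psi(f)=\int\xi_i^\psi(f_y)\,d\mu(y),\qquad\int\|f_y\|_1\,d\mu(y)=1 .
$$
Let $\tilde\xi_i^\psi$ be the part of the first integral over those $y$ for which $i\in I_{z(y)}$. Since no $z$ is bad,
\begin{equation}\label{nearpart}
\Big|\sum_i(\tilde\xi_i^\psi-\EE\tilde\xi_i^\psi)\Big|\le\eta N/2 .
\end{equation}
If $i\notin I_{z(y)}$, then the marginal of $\lambda_i$ is supported at distance greater than $R$ from $y$. By \eqref{tail}, for every outcome,
\begin{equation}\label{farpart}
|\xi_i^\psi(f)-\tilde\xi_i^\psi|\le\tau\,\xi_i^{|\circ|}(f),\qquad\tau:=(\eta_0/250)^d\le\eta/(10b).
\end{equation}
We have $\sum_i\EE\xi_i^{|\circ|}(f)\le bN$. Thus, \eqref{nearpart} and \eqref{farpart} with $\psi=|\circ|$ imply that $(1-\tau)\sum_i\xi_i^{|\circ|}(f)\le(b+1/2)N$, and so $\sum_i\xi_i^{|\circ|}(f)\le2bN$. Using the same two estimates again, for either $\psi$, we bound the left hand side of \eqref{samplingest} by $\eta N/2+3\tau bN\le\eta N$.
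\end{Proof}

\section{Proofs of the main results}\label{proofsect}

\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
We begin with a quadrature formula on which the potential is small. Choose $r_1,\dots,r_l\in[0,T]$ so that each point of $[0,T]$ is within $1/(8\Lambda)$ of one of them. The theorem of Richter and Tchakaloff gives nodes $\x^0$ and a weight vector $\w^0$ that integrate exactly the elements of $V$ and the matrix entries of $A_{r_1},\dots,A_{r_l}$. By repeating nodes and dividing their weights, we may assume that $\w^0$ is admissible. By \eqref{arbds},
$$
\Big\|\sum_iw_i^0Y_r(x_i^0)\Big\|\le\frac18,\qquad0\le r\le T .
$$
Hence, \eqref{mbds} gives $\Phi_r\le2n\exp(\theta\e/8)$ for all these $r$, and $\Psi(\w^0,\x^0)\le\Psi^*$.

We append zero weights, with arbitrary nodes, so that $\w^0$ and $\w$ have the same length. The vectors $\w^s=(1-s)\w^0+s\w$, $0\le s\le1$, are admissible. Let ${\mathcal J}$ be the set of all $s\in[0,1]$ for which there is $\x$ with
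$$
F(\w^s,\x)=0,\qquad\Psi(\w^s,\x)\le\Psi^* .
$$
The set ${\mathcal J}$ contains $0$, and it is closed because $\XX$ is compact.

To see that ${\mathcal J}$ is open, let $s\in{\mathcal J}$, with corresponding nodes $\x$. By Lemma~\ref{coercivelemma}, the map \eqref{differential} is surjective at $(\w^s,\x)$. For every $s'\in[0,1]$ close enough to $s$, the implicit function theorem gives $\x'$ with $F(\w^{s'},\x')=0$ and $\Psi(\w^{s'},\x')\le2\Psi^*$. The minimum of $\Psi(\w^{s'},\circ)$ on the compact set where $F(\w^{s'},\circ)=0$ is therefore at most $2\Psi^*$. By Lemma~\ref{maxlemma}, it is at most $\Psi^*$, so that $s'\in{\mathcal J}$.

It follows that $1\in{\mathcal J}$. We discard the appended nodes, and conclude from Lemma~\ref{coercivelemma} that
$$
{\mathcal M}=\{\x\in\XX^N: F(\w,\x)=0,\ \|S(\w,\x)-I\|<1/2\}
$$
is not empty. Every point of ${\mathcal M}$ satisfies \eqref{quadrature} and \eqref{gradmz}.

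It remains to separate the nodes. The set ${\mathcal M}$ is a manifold whose tangent space is the kernel of \eqref{differential}. Suppose that $x_i=x_j$ at a point of ${\mathcal M}$, with $i\ne j$. Take $g_i\ne0$ and all other $g$'s equal to zero in \eqref{udef}. This gives a tangent vector with $u_i-u_j=g_i\ne0$. Hence, the closed set $\{x_i=x_j\}$ has no interior in ${\mathcal M}$. Finitely many such sets cannot cover ${\mathcal M}$.
\qed

\noindent\textsc{Proof of Theorem~\ref{spheretheo}.}
In view of Corollary~\ref{homcor}, we need only consider $N\ge c\,d^3\log(2d)D_t$, with $c$ large. If $t<10^4d^2$, then $\log(2D_t)\le c_1d\log(2d)$, and the same corollary applies. If $d=1$, regular polygons are designs. If $d=2$, we use the theorem in \cite{brv2} that separated $t$--designs exist for all $N\ge C_2t^2$. Thus, we may assume that $d\ge3$ and $t\ge10^4d^2$.

Let $\omega_i=(x_i,v_i)$ be as in Section~\ref{abstractsect}, and put
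$$
\gamma_i(s)=x_i\cos s+v_i\sin s,\qquad\delta=\frac1{16t},\qquad\eta=\frac{10^{-7}}{d},\qquad\eta_0=\frac{\eta}{\sqrt d}.
$$
The laws of the $\omega_i$ add up to $N\sigma$. We use the following four families of probes.
\begin{enumerate}
\item $\HH=\RR$, and $\lambda_i$ is the point mass at $(x_i,1)$.
\item $\HH=\RR^{d+1}$, and $\lambda_i$ is the point mass at $(x_i,v_i)$.
\item $\HH=\RR^{d+1}\otimes\RR^{d+1}$, and $\lambda_i$ is the law of $(\gamma_i(s),\gamma_i'(s)\otimes\gamma_i'(s))$, where $s$ is uniform in $[-\delta,\delta]$.
\item $\HH=\RR^{d+1}$, and $\lambda_i$ is the law of $(\Gamma(s),\Gamma'(s)/(12\vartheta))$. Here $s$ is uniform in $[0,1]$, $x_i'$ is an independent uniform point of $\Omega_i$, and $\Gamma:[0,1]\to\Sd$ is the shortest geodesic from $x_i'$ to $x_i$.
\end{enumerate}
By \eqref{thetabd}, the caps $B(z_i,6\vartheta)$ are convex, and all four families satisfy the support condition in Definition~\ref{probedef}.

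The first three families have density $1$. We assign them the degree $t+2$ and the accuracy $\eta$. Since $2+q+d\le t/d$, \eqref{dimbds} gives $D_{t+2+q}\le eD_t$.

For the fourth family, observe that contraction along geodesics towards a point, by a factor $s\le1$, has Jacobian $s(\sin s\rho/\sin\rho)^{d-1}\ge s^d$. We condition on $x_i'$ if $s\ge1/2$, and on $x_i$ otherwise. This shows that the expected marginal of $\lambda_i$ is at most $2^dN\mu$. It is supported in $B(z_i,6\vartheta)$. A point $y$ lies in at most $N\mu(B(y,12\vartheta))\le12^d$ of these caps, so that the family has density $24^d$. We assign it the degree $m=\lfloor t/100\rfloor+1$ and the accuracy $\eta_0$. Since $m+q+d\le t/50$,
$$
24^dD_{m+q}\le(24/50)^dD_t\le D_t/d .
$$

Thus, \eqref{samplingcond} holds for all four families. We fix an outcome for which \eqref{samplingest} holds. Since $d\ge3$, the great circles $\gamma_i$ are almost surely pairwise disjoint, and we may require this as well.

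Let $V$ consist of the elements of $\PP_t$ with mean zero. Then $J$ is a norm on $V$. Let $P\in V$, $J(P)=1$, and $p_i=P\circ\gamma_i$. With $P_0$ as in Lemma~\ref{bernlemma}(b), the fourth family satisfies, for $\psi(s)=s$,
$$
12\vartheta\,\xi_i^\psi(\nabla P_0)=P_0(x_i)-N\int_{\Omega_i}P_0\,d\mu .
$$
We apply \eqref{samplingest} to $P-P_0$ with the first family, and to $\nabla P_0$ with the fourth. This gives
\begin{equation}\label{valuebd}
\Big|\sum_ip_i(0)\Big|\le16000\,\eta Nd/t+12\vartheta\,\eta_0N\sqrt{3d}\le\delta N/4 .
\end{equation}
Next, we take $\psi(s)=|s|$, and apply \eqref{samplingest} to $\nabla P$ with the second family and to $\nabla\nabla P$ with the third. By \eqref{secondder} and Lemma~\ref{bernlemma}(a),
\begin{equation}\label{derbds}
\begin{split}
\sum_i|p_i'(0)|&\ge N(1-\eta\sqrt{3d})\ge\frac{7N}8,\\
\sum_i\frac1{2\delta}\int_{-\delta}^\delta|p_i''(s)|\,ds&\le Nt(1+6d\eta)\le2Nt .
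\end{split}
\end{equation}

For every $P\in V$, define
$$
s_i(P)=\frac{\delta\,p_i'(0)}{|p_i'(0)|+1/8},\qquad f(P)=\sum_i\zeta\big(\gamma_i(s_i(P))\big)\in V .
$$
The map $f$ is continuous. Moreover, $|s_i(P)|\le\delta$ and $s_i(P)p_i'(0)\ge\delta(|p_i'(0)|-1/8)$. If $J(P)=1$, then Taylor's formula, \eqref{valuebd} and \eqref{derbds} give
\begin{align*}
\ip{f(P)}P=\sum_ip_i(s_i(P))&\ge\sum_i\Big\{p_i(0)+s_i(P)p_i'(0)-\delta\int_{-\delta}^\delta|p_i''(s)|\,ds\Big\}\\
&\ge-\frac{\delta N}4+\frac{3\delta N}4-4\delta^2Nt=\frac{\delta N}4>0 .
\end{align*}
Hence, on the boundary of the convex body $\{J\le1\}$, the map $f$ is homotopic to the identity through maps that do not vanish. By the Brouwer degree theorem, $f(P)=0$ for some $P$ in this body. The points $\gamma_i(s_i(P))$ are distinct, and they form a $t$--design.
\qed

It remains to prove the two propositions in Section~\ref{setupsect}.\medskip

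\noindent\textsc{Proof of Proposition~\ref{homprop}.}
The space $V_L$ is invariant under isometries, and so is the symmetric tensor $a(x)^*a(x)$. By irreducibility, this tensor is a constant multiple of the identity. Its trace is $\tr A(x)$, whose integral is $n$. Thus, $\kappa=\max_x\|a(x)\|^2=n/d$, and in particular $d\le n$.

The invariant metric on $\XX$ is unique up to a factor, so that it is induced by a bi-invariant metric on the isometry group. Consequently, $\XX$ has nonnegative curvature, and $\Delta=\sum_jX_j^2$ for certain Killing fields $X_j$; see \cite[Chapter~7]{besse}. For $P\in V_L$, we have $X_jP\in V_L$ and
$$
\Delta(|\nabla P|^2)=2\nabla P\cdot\nabla\Delta P+2\sum_j|\nabla X_jP|^2 .
$$
Since $\|\nabla\Delta P\|_2\le\ell_n^2\|\nabla P\|_2$ and $\sum_j\|\nabla X_jP\|_2^2=\|\Delta P\|_2^2\le\ell_n^2\|\nabla P\|_2^2$, it follows that $\Lambda\le4\kappa\ell_n^2$.

Write $s=(\diam\XX)^2$. We use three classical results for compact manifolds with nonnegative Ricci curvature. Cheng \cite{cheng} proved that $\ell_n^2\le2n^2d(d+4)/s$. Zhong and Yang \cite{zy} proved that $\ell_1^2\ge\pi^2/s$. The Harnack inequality of Li and Yau \cite{ly} gives $K_s(x,x)\le2^{d/2}e^{1/4}K_{2s}(x,y)$ for all $x,y$. Integrating in $y$, we get $K_s(x,x)\le2^{d/2}e^{1/4}$. With $T=(d+1)s$, the eigenfunction expansion and the Schwarz inequality now show that
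$$
|K_T(x,y)-1|\le\exp(-\pi^2d)\,2^{d/2}e^{1/4}\le1/8 .
$$
Finally, $\Lambda T\le8n^3(d+4)(d+1)\le80n^5$.
\qed

\noindent\textsc{Proof of Proposition~\ref{partprop}.}
Take a maximal $2\vartheta$--separated subset of $\Sd$. The Voronoi cell of each of its points $z$ has measure at least $1/N$ and lies in $B(z,2\vartheta)$. Join two points if their distance is at most $4\vartheta$. The resulting graph is connected, and we choose a rooted spanning tree in it.

We work from the leaves to the root. Each vertex $z$ other than the root first receives a set from each of its children. It then passes to its parent a subset of its own Voronoi cell, of measure less than $1/N$, chosen so that the measure of what it keeps is a multiple of $1/N$. The measure kept by the root is then also a multiple of $1/N$. The set kept by $z$ lies in $B(z,6\vartheta)$, and we cut it into pieces of measure $1/N$.
\qed

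\end{document}
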